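# Fractional TAP Equations and a Sharp Phase Transition for Mean-Field Alpha-Divergence Variational Inference in $\mathbb Z_2$-Synchronization

Claude

*Autonomous unpublished manuscript*

## Abstract

Alpha-divergences are used in Variational Inference in the hope of correcting the overconfidence of the exclusive Kullback-Leibler divergence. We determine when they succeed in a standard high-dimensional model, $\mathbb Z_2$-synchronization with $n$ binary variables and signal-to-noise ratio $\lambda$. The variational family consists of the product distributions, the objective is evaluated exactly, and $n\to\infty$ with $\alpha\in(0,1)$ and $\lambda>0$ fixed. We prove that the minimizers asymptotically solve the Thouless-Anderson-Palmer (TAP) equations with the Onsager term multiplied by $1-\alpha$, and that a sharp transition occurs at $\lambda=1/(1+\sqrt\alpha)$. Below this value, the monotonic alpha-divergence algorithm with constant gains reaches the true marginals from every initialization, up to a vanishing mean squared error, at a dimension-free geometric rate. Above it, every near-minimizer is overconfident by a non-vanishing amount. In particular, for $1/(1+\sqrt\alpha)<\lambda\le1$, the optimal approximation claims to locate a signal with which no estimator can correlate.

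## 1 Introduction

Variational Inference replaces a posterior distribution by the closest member of a tractable family. With the exclusive Kullback-Leibler (KL) divergence, the result is often too confident. This is the usual reason for turning to alpha-divergences [19, 21], which move from the exclusive KL at $\alpha=1$ to the inclusive KL at $\alpha=0$. They can be minimized by the monotonic algorithm of [12]. For exponential families, Bertholom, Douc and Roueff [4] proved that this algorithm converges at an asymptotically geometric rate, assuming in particular a covariance condition at its fixed points. Their theorem does not say what the limit is, or whether it is better than the KL solution.

These questions are most pressing in high dimension, where mean-field inference can fail badly. In $\mathbb Z_2$-synchronization, the signal cannot be recovered when $\lambda\le1$, yet the exclusive KL produces a confident answer as soon as $\lambda>1/2$ [14, 16]. The known remedy is to add by hand the Onsager correction of the TAP free energy [9, 14, 26]. We show that the alpha-divergence supplies exactly a fraction $1-\alpha$ of this correction. The onset of failure then moves from $1/2$ to

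$$\lambda_\alpha=\frac1{1+\sqrt\alpha}.$$

The improvement is thus real for every $\alpha<1$, and incomplete for every $\alpha>0$.

Section 2 fixes the setting. Section 3 treats binary models with Gaussian couplings. When the couplings are not too strong, it identifies the variational bound with a proximal envelope of a fractional TAP free energy. Section 4 establishes the transition in $\mathbb Z_2$-synchronization and derives the fractional TAP equations at every signal-to-noise ratio. Proofs are in Appendix B.

**Related work** The monotonic algorithm can be viewed as a Bregman gradient method, for which [17] gives further convergence results. The effect of the divergence on the estimated variances is studied for Gaussian targets in [20]. The difficulty of estimating alpha-divergences by Monte Carlo in high dimension is analyzed in [11, 15]. Formal weak-coupling expansions of alpha-projections go back to [1], and fractional belief propagation [21, 27] is a related interpolation based on local divergences. To our knowledge, the solution of alpha-divergence Variational Inference with $0<\alpha<1$ had not been rigorously characterized in a high-dimensional model with dense random interactions.

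Our tools come from spin glass theory. Proposition 1 is close to the uniform TAP representations of [3, 10], and we give a short proof of the form that we need. It uses the concentration idea of Subag [25], and a second moment computation under a condition of the kind found in [8], following [5]. We also use the pinning lemma of [22, 24] and, as in [9], the Sudakov-Fernique inequality. The main new ingredients are the reduction of the alpha-divergence to the TAP setting, the Gaussian inequality of Lemma 1, and the comparison across values of $\alpha$ that handles all $\lambda>1$.

## 2 Monotonic alpha-divergence minimization with product distributions

**Variational Inference.** Let $p$ be a positive function on $\{-1,1\}^n$, with total mass $Z$. For $m\in[-1,1]^n$, let $q_m$ be the product distribution with mean $m$. On $(-1,1)^n$, these distributions form an exponential family with natural parameter $\eta=\operatorname{atanh}m$. Scalar functions act on vectors coordinatewise. Minimizing the alpha-divergence between $q_m$ and $p/Z$ amounts to maximizing the Variational Rényi bound [19]

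$$\mathcal L_\alpha(m)=\frac1{1-\alpha}\log\sum_\sigma q_m(\sigma)^\alpha p(\sigma)^{1-\alpha},\qquad m\in(-1,1)^n .$$

We write $\mathcal L^\star_\alpha$ for its supremum. We also allow $\alpha=0$, in which case $\mathcal L_0=\log Z$.

**The monotonic algorithm.** Let $\varphi_m$ be the probability distribution proportional to $q_m^\alpha p^{1-\alpha}$, and let $\mathcal R(m)$ be its mean. For gains $\gamma_t\in(0,1]$, the algorithm of [4, 12] is

$$m_{t+1}=\gamma_t\mathcal R(m_t)+(1-\gamma_t)m_t. \tag{1}$$

For $\alpha\in(0,1)$, its fixed points are the stationary points of $\mathcal L_\alpha$. The supremum $\mathcal L_\alpha^\star$ is attained at one of them. Indeed, moving a coordinate inward from $\pm1$ by $s$ gains a term of order $s^\alpha$ and loses only $\mathcal O(s)$.

**Notation.** We use $|\cdot|$ and $|\cdot|_1$ for the Euclidean and $\ell^1$ norms, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. For $u\in[-1,1]^n$, let $S(u)$ be the entropy of $q_u$, and set

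$$Q(u)=|u|^2/n,\qquad V(u)=1-Q(u).$$

Thus $V(u)$ is the average variance reported by $q_u$, and $Q(u)$ measures its confidence. We also define

$$I(u)=\mathrm{KL}(q_u\|q_0),\qquad D(u)=\mathrm{KL}(q_0\|q_u)=-\tfrac12\sum_i\log(1-u_i^2),\qquad f(u)=\langle u,\operatorname{atanh}u\rangle .$$

These functions are convex, with $f=I+D$, $f(u)\ge|u|^2$ and $D(u)\ge|u|^2/2$.

For a law $\nu$ on $\{-1,1\}^n$ with mean $u$, we denote its covariance matrix by $C_\nu$ and its total correlation by $K(\nu)=\mathrm{KL}(\nu\|q_u)$. We call $\nu$ *$\delta$-pure* if $\|C_\nu\|_F\le\delta n$.

Finally, $J$ is a GOE matrix. It is symmetric, with independent entries $J_{ij}\sim\mathcal N(0,1/n)$ for $i<j$ and $J_{ii}\sim\mathcal N(0,2/n)$. "With high probability" means with probability tending to one as $n\to\infty$, all other parameters being fixed.

## 3 The variational bound and the fractional TAP free energy

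This section concerns the following class of targets. It contains the Sherrington-Kirkpatrick model in an arbitrary field and its spiked versions.

**Assumption (H1)** (Gaussian couplings). The target is $p(\sigma)=\exp\big(\frac\beta2\sigma^\top Y\sigma+\langle h,\sigma\rangle\big)$, where $\beta>0$, $h\in\mathbb R^n$ and $Y=J+B$, with $B$ symmetric and $\|B\|_F\le L$. The constants $\beta$ and $L$ are fixed, while $B$ and $h$ may depend on $J$.

For $\alpha\in[0,1]$, define the *fractional TAP free energy*

$$F_\alpha(u)=\frac\beta2u^\top Yu+\langle h,u\rangle+S(u)+(1-\alpha)\frac{\beta^2n}{4}V(u)^2 .$$

Up to a negligible diagonal term, $F_1$ is the evidence lower bound. The function $F_0$ is the TAP free energy. For $\alpha<1$, we set

$$\kappa=\frac{\alpha}{1-\alpha},\qquad b=(1-\alpha)\beta,\qquad \mathcal D_\alpha=\{u\in[-1,1]^n:\ b^2V(u)\le1\},$$

$$\mathcal G_m(u)=F_\alpha(u)-\kappa\,\mathrm{KL}(q_u\|q_m).$$

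**Theorem 1** (Proximal envelope). *Assume (H1), and let $\alpha\in[0,1)$ and $\varepsilon>0$. With high probability, the following holds simultaneously for all $m\in(-1,1)^n$.*

*(i) We have*
$$\max_{u\in\mathcal D_\alpha}\mathcal G_m(u)-\varepsilon n\ \le\ \mathcal L_\alpha(m)\ \le\ \max_{u\in[-1,1]^n}\mathcal G_m(u)+\varepsilon n .$$

*(ii) There is a probability distribution on $[-1,1]^n$, with mean $\mathcal R(m)$, that gives mass at least $1-\varepsilon$ to $\{u:\mathcal G_m(u)\ge\mathcal L_\alpha(m)-\varepsilon n\}$.*

When $(1-\alpha)\beta\le1$, the set $\mathcal D_\alpha$ is the whole cube and the two bounds match. Part (ii) then says that $\mathcal R(m)$ is essentially an average of near-maximizers of $\mathcal G_m$. In this sense, (1) is a proximal point method for $F_\alpha$.

The factor $1-\alpha$ has a simple origin. For a law $\nu$ with mean $u$, let

$$\mathcal J_\alpha(\nu)=F_1(u)+\frac\beta2\operatorname{tr}(YC_\nu)-\frac{K(\nu)}{1-\alpha}.$$

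The entropy of $\nu$ is $S(u)-K(\nu)$, and $-\mathbb E_\nu\log q_m=S(u)+\mathrm{KL}(q_u\|q_m)$. Expanding $\mathrm{KL}(\nu\|\varphi_m)$ therefore gives the exact identity

$$\mathcal J_\alpha(\nu)-\kappa\,\mathrm{KL}(q_u\|q_m)=\mathcal L_\alpha(m)-\frac{\mathrm{KL}(\nu\|\varphi_m)}{1-\alpha}. \tag{2}$$

The alpha-divergence thus allows correlations, at a price $1/(1-\alpha)$. The next result describes the energy $\mathcal E(\nu)=\frac12\operatorname{tr}(JC_\nu)$ that these correlations can provide.

**Proposition 1.** *For every $\varepsilon>0$, there is $\delta\in(0,\varepsilon]$ such that the following holds with high probability.*

*(i) Every $\delta$-pure law $\nu$ with mean $u$ satisfies $\mathcal E(\nu)\le V(u)\sqrt{nK(\nu)}+\varepsilon n$.*

*(ii) For all $u\in[-1,1]^n$ and $k\in[0,V(u)/4]$, there is a $\delta$-pure law $\nu$ with mean $u$ such that $K(\nu)\le n(k+\varepsilon)$ and $\mathcal E(\nu)\ge nV(u)\sqrt k-\varepsilon n$.*

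The maximum of $\beta V\sqrt k-k/(1-\alpha)$ over $k\ge0$ is $(1-\alpha)\beta^2V^2/4$, which is the correction in $F_\alpha$.

## 4 The phase transition in synchronization

**Assumption (H2)** (Synchronization). The signal $x$ is uniform on $\{-1,1\}^n$ and independent of $J$. We observe $Y=\frac\lambda nxx^\top+J$, and the target is the posterior $p(\sigma)=\exp(\frac\lambda2\sigma^\top Y\sigma)$.

This is (H1) with $\beta=L=\lambda$ and $h=0$. By symmetry, the posterior marginals are those of $q_0$. The information about $x$ is carried by $\hat X=\mathbb E[xx^\top\mid Y]$.

Let $Q_\star$ be the largest solution in $[0,1]$ of $Q=\mathbb E\tanh^2(\lambda^2Q+\lambda\sqrt Q\,G)$, where $G\sim\mathcal N(0,1)$. It is known [9, 13, 18] that $Q_\star=0$ if and only if $\lambda\le1$, and that

$$\|\hat X\|_F/n\longrightarrow Q_\star\quad\text{in probability.} \tag{3}$$

### 4.1 Global convergence below the threshold

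**Theorem 2** (Global convergence). *Assume (H2), with $\alpha\in(0,1)$ and $\lambda<\lambda_\alpha$, so that*

$$\rho:=\frac{\alpha}{(1-(1-\alpha)\lambda)^2}<1 .$$

*Let $\varepsilon,R>0$. With high probability, the following holds for all gains $(\gamma_t)$. If $|\operatorname{atanh}m_0|\le R\sqrt n$, then for all $t$,*

$$D(m_t)\le D(m_0)\prod_{s<t}\big(1-\gamma_s(1-\rho)\big)+\varepsilon n .$$

*If $\sum_t\gamma_t=\infty$, then $\limsup_tD(m_t)\le\varepsilon n$ for every $m_0\in(-1,1)^n$. In particular, every stationary point $m$ of $\mathcal L_\alpha$ satisfies $Q(m)\le2\varepsilon$.*

The constant $\rho$ has a precise meaning. The local rate in [4] is the spectral radius of $\alpha\operatorname{Cov}(q_m)^{-1}\operatorname{Cov}(\varphi_m)$ at a fixed point $m$. For pure noise and $b<1$, the matrix $\operatorname{Cov}(\varphi_0)$ is asymptotic in operator norm to $((1+b^2)\mathrm{Id}-bJ)^{-1}$ [7]. The local rate at $m=0$ therefore tends to $\rho$. Theorem 2 shows that this quantity also controls the dynamics far from the fixed point. We do not use [7] in the proofs.

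The key step is a radial monotonicity property of the TAP free energy, valid in the whole high-temperature phase. Define

$$\Gamma_b(u)=I(u)-\frac b2u^\top Ju+\frac{b^2n}{4}\big(1-V(u)^2\big).$$

**Proposition 2.** *Let $b\in(0,1)$ and $\varepsilon>0$. With high probability, for all $u\in(-1,1)^n$,*

$$\langle u,\nabla\Gamma_b(u)\rangle\ge(1-b)^2f(u)-\varepsilon n .$$

This follows from a one-dimensional inequality.

**Lemma 1.** *Let $G\sim\mathcal N(0,1)$ and let $M$ take values in $(-1,1)$, with an arbitrary joint distribution. Then*

$$(\mathbb E[GM])^2+(\mathbb E[M^2])^2\le\mathbb E[M\operatorname{atanh}M].$$

### 4.2 Overconfidence above the threshold

**Theorem 3** (Overconfidence). *Assume (H2), with $\alpha\in(0,1)$ and $\lambda>\lambda_\alpha$. There is $c=c(\alpha,\lambda)>0$ such that, with high probability, every $m$ with $\mathcal L_\alpha(m)\ge\mathcal L_\alpha^\star-cn$ satisfies*

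$$Q(m)\ge Q_\star+c .$$

By (3), such an $m$ has $\|mm^\top-\hat X\|_F\ge cn/2$ with high probability. It is also miscalibrated. Under $q_m$, the expected value of $\langle m,\sigma\rangle/n$ is $Q(m)$. Under the posterior, its root mean square is at most $\sqrt{Q(m)Q_\star}+o(1)$, which is strictly smaller. When $\lambda_\alpha<\lambda\le1$, the approximation claims a positive correlation with the signal while the actual correlation vanishes.

The thresholds for $\alpha=0.5$, $0.1$ and $0.01$ are about $0.59$, $0.76$ and $0.91$. A small $\alpha$ is therefore needed to close most of the gap between $1/2$ and $1$.

Our last result describes the minimizers without any restriction on $\lambda$. Let

$$\Phi_\alpha(m)=\tanh\big(\lambda Ym-(1-\alpha)\lambda^2V(m)\,m\big).$$

**Theorem 4** (Fractional TAP equations). *Assume (H2), with $\alpha\in(0,1)$ and $\lambda>0$. For every $\varepsilon>0$ there is $\zeta>0$ such that, with high probability,*

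$$\Big|\mathcal L_\alpha^\star-\max_{\mathcal D_\alpha}F_\alpha\Big|\le\varepsilon n,$$

*and every $m$ with $\mathcal L_\alpha(m)\ge\mathcal L^\star_\alpha-\zeta n$ satisfies $|m-\Phi_\alpha(m)|^2\le\varepsilon n$.*

## 5 Conclusion

In $\mathbb Z_2$-synchronization, mean-field alpha-divergence minimization recovers a fraction $1-\alpha$ of the Onsager correction. Below $1/(1+\sqrt\alpha)$, the monotonic algorithm finds the right answer from any starting point. Above it, even the global optimum is overconfident.

Our results concern the exact objective and algorithm, and not their Monte Carlo versions. Above the threshold, they describe near-global optima rather than all local ones. We do not locate the optimum at $\lambda=\lambda_\alpha$. Other priors and high-dimensional regression models are natural next cases.

## A Table of notation

| Symbol | Description |
|---|---|
| $q_m$, $\varphi_m$, $\mathcal R(m)$ | Product law with mean $m$, its geometric average with $p$, and the mean of $\varphi_m$ |
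| $Q$, $V$, $S$ | Confidence, average variance and entropy of a product law |
| $I$, $D$, $f$ | $\mathrm{KL}(q_u\Vert q_0)$, $\mathrm{KL}(q_0\Vert q_u)$ and their sum |
| $C_\nu$, $K(\nu)$, $\mathcal E(\nu)$ | Covariance, total correlation and $\frac12\operatorname{tr}(JC_\nu)$ |
| $\mathcal L_\alpha$, $F_\alpha$ | Variational Rényi bound and fractional TAP free energy |
| $\mathcal J_\alpha$, $\mathcal G_m$ | Objective on laws and proximal objective on means |
| $\kappa$, $b$ | $\alpha/(1-\alpha)$ and $(1-\alpha)\beta$ |

## B Proofs

**Preliminaries.** Throughout, $n$ is large. Unless stated otherwise, positive constants $C,c$ depend only on $\alpha,\beta,L,\lambda$, and not on $\varepsilon$. We use the following standard facts [2, 6].

- *Gaussian concentration.* If $T$ is a supremum of jointly Gaussian variables with variances at most $s^2$, then $\mathbb P(|T-\mathbb ET|>t)\le2e^{-t^2/2s^2}$.
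- *Sudakov-Fernique.* If two Gaussian processes have the same means and the first has smaller increment variances, then its expected supremum is smaller.
- *GOE.* We have $\mathbb P(\|J\|>3)\le e^{-cn}$, and the extreme eigenvalues of $J$ tend to $\pm2$ in probability. The top unit eigenvector is uniform on the sphere, up to its sign.

Set $H(v)=\frac12v^\top Jv$. Then $\operatorname{Cov}(H(v),H(w))=\langle v,w\rangle^2/2n$, and $\mathcal E(\nu)$ has variance $\|C_\nu\|_F^2/2n$.

If two signs have mean $v$ and covariance $r$, then $\mathbb E[\sigma'\mid\sigma]-v=r(\sigma-v)/(1-v^2)$. Pinsker's inequality, applied conditionally on $\sigma$, bounds their mutual information from below by

$$\frac{r^2}{2(1-v^2)}. \tag{4}$$

For two signs with arbitrary means, the same argument gives the lower bound $r^2/2$.

**Lemma 2** (Pinning). *For $\varepsilon,\delta\in(0,1)$ there is $w_0>0$, independent of $n$, with the following property. For any law $\varphi$ on $\{-1,1\}^n$, the cube can be partitioned so that the cells $A$ for which $\varphi(A)\ge w_0$ and $\varphi(\cdot\mid A)$ is $\delta$-pure have total mass at least $1-\varepsilon$.*

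*Proof.* Let $\ell=\lceil4/(\varepsilon\delta^2)\rceil$. For any indices, the chain rule bounds the sum over $t<\ell$ of the mutual informations between $\sigma_{i_{t+1}}$ and $\sigma_j$, given $\sigma_{i_1},\dots,\sigma_{i_t}$, by $\log2$. Average over all indices and use the bound $r^2/2$ above. We obtain a set of at most $\ell$ coordinates such that the covariance conditional on them satisfies $\mathbb E\|C\|_F^2\le2n^2/\ell$. Partition according to these coordinates. The cells that are not $\delta$-pure have total mass at most $\varepsilon/2$, and so do those with mass below $w_0=\varepsilon2^{-\ell-1}$. □

We call the conditional laws on the cells singled out by Lemma 2 the *good states* of $\varphi$.

**Lemma 3** (Changing the mean). *Suppose $\|J\|\le3$. If $\nu$ has mean $u$ and $u'\in[-1,1]^n$, there is a law $\nu'$ with mean $u'$ such that*

$$K(\nu')\le K(\nu),\qquad\|C_{\nu'}\|_F\le\|C_\nu\|_F+\sqrt n,\qquad|\mathcal E(\nu')-\mathcal E(\nu)|\le5\sqrt{n|u-u'|_1}.$$

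*Proof.* Draw $\sigma\sim\nu$. Independently for each $i$, reset $\sigma_i$ to the sign of $u_i'-u_i$ with the probability $\pi_i$ that makes its mean equal to $u_i'$. Call the result $\sigma'$. This channel maps $q_u$ to $q_{u'}$, so data processing gives the first bound. It multiplies each off-diagonal covariance by $(1-\pi_i)(1-\pi_j)$, which gives the second. Finally, $\mathbb E|\sigma'-\sigma|^2=2|u-u'|_1$. With bars denoting centering, $2(\mathcal E(\nu')-\mathcal E(\nu))=\mathbb E(\bar\sigma'-\bar\sigma)^\top J(\bar\sigma'+\bar\sigma)$, and Cauchy-Schwarz gives the third. □

### B.1 Proof of Proposition 1

Fix a large integer $\ell$ and put $\delta=\ell^{-2}$. For $k\ge0$ and $\delta'\in\{\delta/2,2\delta\}$, define

$$T(v,k,\delta')=\max\{\mathcal E(\nu):\ \nu\text{ has mean }v,\ K(\nu)\le nk,\ \nu\text{ is }\delta'\text{-pure}\}.$$

The constraints do not involve $J$, and $q_v$ satisfies them.

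*Step 1: a net.* Consider the vectors $v$ obtained by partitioning the coordinates into at most $\ell$ blocks and averaging some sign vector over each block. They form a set $\mathcal N$ of size at most $\ell^n(n+1)^\ell$. Grouping the coordinates of any $u\in[-1,1]^n$ by value and rounding gives $v\in\mathcal N$ with

$$|u-v|_1\le3n/\ell,\qquad|V(u)-V(v)|\le6/\ell. \tag{5}$$

Gaussian concentration gives $\mathbb P(|T-\mathbb ET|>n/\ell)\le2e^{-n\ell^2/4}$. By a union bound, with high probability,

$$|T(v,k,\delta')-\mathbb ET(v,k,\delta')|\le n/\ell \tag{6}$$

for all $v\in\mathcal N$, all multiples $k\le1$ of $1/\ell$, and both values of $\delta'$.

*Step 2: an upper bound on $\mathbb ET$.* Write $V=V(v)$. For $a>0$, the variable

$$\Xi=\mathbb E_{q_v}\exp\big(aH(\sigma-v)-a^2|\sigma-v|^4/4n\big)$$

has expectation one over $J$. Since $|\sigma-v|^2=nV-2\langle v,\sigma-v\rangle$, an admissible $\nu$ satisfies

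$$\mathbb E_\nu|\sigma-v|^4=n^2V^2+4v^\top C_\nu v\le n^2(V^2+4\delta').$$

The Gibbs variational inequality then gives $a\mathcal E(\nu)\le nk+\log\Xi+a^2n(V^2+4\delta')/4$. Take expectations, use $\mathbb E\log\Xi\le0$, and optimize over $a$. For $k\le1$, this yields

$$\mathbb ET(v,k,\delta')\le nV\sqrt k+2n\sqrt{\delta'}. \tag{7}$$

*Step 3: a lower bound on $\mathbb ET$.* We show that, uniformly over $v\in\mathcal N$ and $0\le4k\le(1-1/\ell)V$,

$$\mathbb ET(v,k+1/\ell,\delta/2)\ge nV\sqrt k-2n/\ell. \tag{8}$$

The case $V=0$ is trivial, so assume $V>0$. In this step, $C$ may depend on $\ell$.

Let $A$ be the set of sign vectors with the same block averages as $v$. A binomial variable with integer mean has its mode at the mean, so $q_v(A)\ge(n+1)^{-\ell}$. On $A$, we have $|\sigma-v|^2=nV$. On $A^2$, the overlap $O=\langle\sigma-v,\sigma'-v\rangle$ takes at most $n+1$ values.

Condition $q_v^{\otimes2}$ on $A^2\cap\{O=r\}$. The resulting law is invariant under permutations within blocks, so $\sigma_i$ and $\sigma_i'$ both have mean $v_i$. Their covariances $r_i$ sum to $r$. Relative entropy with respect to a product law dominates the sum of the marginal relative entropies. Hence (4) and Cauchy-Schwarz give

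$$-\log q_v^{\otimes2}(A^2\cap\{O=r\})\ge\sum_{i:|v_i|<1}\frac{r_i^2}{2(1-v_i^2)}\ge\frac{r^2}{2nV}.$$

Let $A_+=\{\sigma\in A:H(\sigma-v)\ge nV\sqrt k\}$. Each $H(\sigma-v)$ has variance $nV^2/2$, so $\mathbb E\,q_v(A_+)\ge n^{-C}e^{-nk}$. Two such variables with overlap $r$ have correlation $\varrho=r^2/(nV)^2$. By considering their sum, we see that both exceed the level with probability at most $e^{-2nk/(1+\varrho)}\le e^{-2nk+2nk\varrho}$. The restriction on $k$ now yields

$$\mathbb E\,q_v^{\otimes2}(A_+^2\cap\{O=r\})\le\exp\Big(-2nk-\frac{r^2}{2\ell n}\Big).$$

By the Paley-Zygmund inequality, $q_v(A_+)\ge n^{-C}e^{-nk}$ with probability at least $n^{-C}$. Fix $\tau>0$. By Markov's inequality, outside an event of exponentially small probability,

$$q_v^{\otimes2}(A_+^2\cap\{|O|>\tau n\})\le e^{-2nk-\tau^2n/4\ell}.$$

So, with probability at least $n^{-C}$, we have $\|J\|\le3$ and the law $\nu=q_v(\cdot\mid A_+)$ satisfies

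$$K(\nu)\le\mathrm{KL}(\nu\|q_v)\le n(k+1/\ell),\qquad\mathbb E_{\nu\otimes\nu}O^2\le2\tau^2n^2 .$$

Let $v+w$ be the mean of $\nu$. Then $\mathbb E_{\nu\otimes\nu}O^2=\|C_\nu+ww^\top\|_F^2\ge\|C_\nu\|_F^2+|w|^4$. Thus $\nu$ is $2\tau$-pure, $|w|^2\le2\tau n$, and

$$\mathcal E(\nu)=\mathbb E_\nu H(\sigma-v)-H(w)\ge nV\sqrt k-3\tau n .$$

Move the mean back to $v$ by Lemma 3, and take $\tau$ small in terms of $\ell$. We obtain $T(v,k+1/\ell,\delta/2)\ge nV\sqrt k-n/\ell$ with probability at least $n^{-C}$. The concentration bound of Step 1 turns this into (8).

*Step 4: conclusion.* For (i), move the mean of $\nu$ to the vector $v$ of (5), and round $K(\nu)/n\le\log2$ up to a multiple of $1/\ell$. The new law is $2\delta$-pure. By Lemma 3, (6) and (7), claim (i) holds with error $Cn/\sqrt\ell$, where $C$ is now a universal constant.

For (ii), let $k'$ be the largest multiple of $1/\ell$ not exceeding $\min\{k,(1-1/\ell)V(v)/4\}$. By (5), $k'\ge k-3/\ell$. Take the maximizer in $T(v,k'+1/\ell,\delta/2)$ and move its mean to $u$. By (6) and (8), it satisfies (ii) with an error of the same order. Choosing $\ell$ large finishes the proof. □

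### B.2 Proof of Theorem 1

Work on the event of Proposition 1. For a $\delta$-pure law, $|\operatorname{tr}(BC_\nu)|\le L\varepsilon n$. Hence any $\delta$-pure law with mean $u$ and $K(\nu)=nk$ satisfies

$$\mathcal J_\alpha(\nu)\le F_1(u)+n\Big(\beta V(u)\sqrt k-\frac k{1-\alpha}\Big)+C\varepsilon n\le F_\alpha(u)+C\varepsilon n. \tag{9}$$

Conversely, for every $u$ and every $k\le V(u)/4$, some law with mean $u$ satisfies

$$\mathcal J_\alpha(\nu)\ge F_1(u)+n\Big(\beta V(u)\sqrt k-\frac k{1-\alpha}\Big)-C\varepsilon n. \tag{10}$$

If $u\in\mathcal D_\alpha$, we may take $k=b^2V(u)^2/4$ in (10). The right side becomes $F_\alpha(u)-C\varepsilon n$, and (2) gives the lower bound in (i).

A good state $\nu$ of $\varphi_m$ has $\mathrm{KL}(\nu\|\varphi_m)\le\log(1/w_0)$. By (2), if $u$ is its mean,

$$\mathcal J_\alpha(\nu)-\kappa\,\mathrm{KL}(q_u\|q_m)\ge\mathcal L_\alpha(m)-\varepsilon n. \tag{11}$$

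With (9), this gives $\mathcal G_m(u)\ge\mathcal L_\alpha(m)-C\varepsilon n$, and hence the upper bound in (i). For (ii), take the distribution of the conditional mean given the cell. Replacing $\varepsilon$ by $\varepsilon/C$ concludes the proof. □

### B.3 Proofs of Lemma 1 and Proposition 2

*Proof of Lemma 1.* Here $f(m)=m\operatorname{atanh}m$ is scalar. For $a,r\ge0$, let

$$\Psi(a,r)=\mathbb E\max_{|m|<1}\{2aGm+2rm^2-f(m)\}-a^2-r^2 .$$

After changing the sign of $M$ if necessary, the left side of the claimed inequality minus its right side is at most $\Psi(\mathbb E[GM],\mathbb E[M^2])$. It is thus enough to show that $\Psi\le0$.

The function $\Psi$ is continuous and tends to $-\infty$ at infinity. Suppose that its maximum is positive, and let $(a,r)$ attain it. Now let $M$ denote a pointwise maximizer in the definition of $\Psi(a,r)$, chosen so that $GM\ge0$. Optimizing over $(a,r)$ with $M$ held fixed gives

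$$a=\mathbb E[GM],\qquad r=\mathbb E[M^2].$$

If $a=0$, then $M=0$ and $\Psi(a,r)=0$. Hence $a,r>0$.

Put $X=aG$ and $W=M^2$. Since $\mathbb E[XM]=a^2$, the formula $\tilde{\mathbb E}[\cdot]=\mathbb E[XM\,\cdot\,]/a^2$ defines a probability. The first-order condition for $M$ is $X=\xi(M)$, where

$$\xi(m)=\tfrac12f'(m)-2rm=m\Big(1-2r+\sum_{j\ge1}\frac{j+1}{2j+1}m^{2j}\Big),\qquad\xi'(m)=\frac1{(1-m^2)^2}-2r .$$

In particular, $X/M$ is an increasing function of $W$. Chebyshev's association inequality, under the probability with density $W/r$, gives

$$\tilde{\mathbb E}W\ge\mathbb E[W^2]/r\ge r. \tag{12}$$

We derive two incompatible inequalities. First, the identity $a^2=\mathbb EX^2=\mathbb E[X\xi(M)]$ reads $\tilde{\mathbb E}\sum_{j\ge1}\frac{j+1}{2j+1}W^j=2r$. Use (12), and bound the coefficients with $j\ge3$ from below by $1/2$. This gives

$$\tilde{\mathbb E}\Big[\frac43W-\frac35W^2-\frac{W^3}{2(1-W)}\Big]\ge0. \tag{13}$$

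For the second inequality, note that $\xi$ is convex on $[0,1)$, vanishes at $0$ and tends to $+\infty$ at $1$. Let $m_0$ be its largest zero. Then $\xi\le0$ on $[0,m_0]$, and $\xi$ is an increasing bijection from $(m_0,1)$ to $(0,\infty)$. Let $g$ be its inverse, extended to an odd function, so that $M=g(X)$.

Define $\Theta(x)=\int_0^x(1-g(t)^2)^2\,dt$. For $x>0$ and $m=g(x)$,

$$\Theta(x)=\int_{m_0}^m(1-z^2)^2\xi'(z)\,dz\ge\int_0^m(1-z^2)^2\xi'(z)\,dz=m\Big(1-2r+\frac43rm^2-\frac25rm^4\Big).$$

The inequality holds because the integral over $[0,m_0]$ equals $\int_0^{m_0}4z(1-z^2)\xi(z)\,dz\le0$. Gaussian integration by parts gives

$$\mathbb E[X\Theta(X)]=a^2\,\mathbb E(1-W)^2=a^2\big(1-2r+\mathbb E[W^2]\big).$$

Comparing the last two displays yields $\mathbb E[W^2]/r\ge\tilde{\mathbb E}[\frac43W-\frac25W^2]$. By (12),

$$\tilde{\mathbb E}\Big[\frac25W^2-\frac13W\Big]\ge0. \tag{14}$$

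Adding nine times (14) to (13), we find

$$\tilde{\mathbb E}\left[\frac{W(-10+28W-21W^2)}{6(1-W)}\right]\ge0 .$$

The quadratic factor has discriminant $784-840<0$, so it is always negative. Since $W>0$ almost surely, this is a contradiction. □

*Proof of Proposition 2.* Let $g$ be a standard Gaussian vector. Compare the processes $u^\top Ju$ and $2\sqrt{Q(u)}\,\langle g,u\rangle$. The increment variance of the second between $u$ and $w$ exceeds that of the first by

$$\frac2n\big(|u|^2-|w|^2\big)^2+\frac4n\big(|u||w|-\langle u,w\rangle\big)^2\ge0 .$$

Let $\omega_n$ be the quadratic Wasserstein distance between the empirical law of the $g_i$ and $\mathcal N(0,1)$, so that $\mathbb E\omega_n\to0$. Given $g$, couple a uniform index $i$ optimally with $G\sim\mathcal N(0,1)$, and set $M=u_i$. By Lemma 1,

$$\frac{2\sqrt{Q(u)}}n\langle g,u\rangle\le Q(u)+(\mathbb E[GM])^2+2\omega_n\le Q(u)V(u)+\frac{f(u)}n+2\omega_n .$$

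Subtract $f+nQV$ from both processes. Sudakov-Fernique and Gaussian concentration show that, with high probability, for all $u$,

$$u^\top Ju\le f(u)+nQ(u)V(u)+\varepsilon n .$$

Also with high probability, $u^\top Ju\le2|u|^2+\varepsilon n\le2f(u)+\varepsilon n$ for all $u$. Combine these two bounds with weights $b^2$ and $b(1-b)$. We obtain

$$\langle u,\nabla\Gamma_b(u)\rangle=f(u)-b\,u^\top Ju+b^2nQ(u)V(u)\ge(1-b)^2f(u)-\varepsilon n .\qquad\square$$

### B.4 Proof of Theorem 2

*Reduction to pure noise.* The conclusion is a property of the matrix $Y$. As in [23], the likelihood ratio between the laws of $Y$ and $J$ has second moment

$$\mathbb E\exp\big(\lambda^2\langle x,x'\rangle^2/2n\big)\le(1-\lambda^2)^{-1/2},$$

where $x'$ is an independent copy of $x$. Since $\lambda<1$, Cauchy-Schwarz allows us to assume $Y=J$. We have $b<1$, so $\mathcal D_\alpha$ is the whole cube.

*An invariant set.* Let $d(z)=-\frac12\log(1-z^2)$, so that $d(\tanh s)=\log\cosh s$. The function $N(m)=(\sum_id(m_i)^2)^{1/2}$ is convex and at most $|\eta|$, where $\eta=\operatorname{atanh}m$. Conditioning on the other coordinates gives

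$$\mathcal R(m)_i=\mathbb E_{\varphi_m}\tanh\Big(\alpha\eta_i+b\sum_{j\ne i}J_{ij}\sigma_j\Big).$$

The function $d$ is convex, while $\log\cosh$ is convex, $1$-Lipschitz and zero at the origin. Therefore

$$d(\mathcal R(m)_i)\le\alpha\,d(m_i)+\mathbb E_{\varphi_m}\Big|\sum_{j\ne i}J_{ij}\sigma_j\Big| .$$

When $\|J\|\le3$, the off-diagonal part of $J$ has norm at most $6$. Thus $N(\mathcal R(m))\le\alpha N(m)+6\sqrt n$.

We may assume $R>6/(1-\alpha)$. The set $\mathcal B=\{N\le R\sqrt n\}$ is then invariant under $\mathcal R$ and under (1). Every trajectory with $\sum_t\gamma_t=\infty$ enters it.

*Contraction.* Let $m\in\mathcal B$ and $\theta\in[1/2,1)$. Apply Theorem 1 and Proposition 2 with an accuracy $\varepsilon'$ to be chosen later. Since $\mathrm{KL}(q_u\|q_m)=I(u)-\langle\eta,u\rangle+D(m)$, we have

$$(1-\alpha)\,\mathcal G_m(u)=\alpha\langle\eta,u\rangle-\Gamma_b(u)+\text{a term independent of }u .$$

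Let $U$ follow the distribution in Theorem 1(ii). With probability at least $1-\varepsilon'$, it satisfies $\mathcal G_m(U)\ge\mathcal G_m(\theta U)-2\varepsilon'n$, and hence

$$\Gamma_b(U)-\Gamma_b(\theta U)\le(1-\theta)\alpha\langle\eta,U\rangle+2\varepsilon'n .$$

On the other hand, integrating Proposition 2 along the ray and using the convexity of $I$ gives

$$\Gamma_b(U)-\Gamma_b(\theta U)\ge(1-b)^2\big(I(U)-I(\theta U)\big)-\varepsilon'n\ge(1-b)^2\frac{1-\theta}{\theta}f(\theta U)-\varepsilon'n .$$

It follows that $f(\theta U)\le\langle\rho\eta,\theta U\rangle+C\varepsilon'n/(1-\theta)$. Fenchel's inequality gives

$$\langle\rho\eta,\theta U\rangle\le I(\theta U)+\sum_i\log\cosh(\rho\eta_i)\le I(\theta U)+\rho D(m).$$

Since $f=I+D$, we conclude that $D(\theta U)\le\rho D(m)+C\varepsilon'n/(1-\theta)$. On the remaining event, we use $D(\theta U)\le n/(1-\theta)$. As $\mathbb EU=\mathcal R(m)$, Jensen's inequality yields

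$$D(\theta\mathcal R(m))\le\rho D(m)+\frac{C\varepsilon'n}{1-\theta}.$$

It remains to remove $\theta$. For $w\in\mathcal B$ and $A>0$, the coordinates with $d(w_i)>A$ contribute at most $R^2n/A$ to $D(w)$. On the other coordinates, $d(\theta w_i)\to d(w_i)$ uniformly as $\theta\to1$. Hence $(D(w)-D(\theta w))/n\to0$, uniformly in $n$ and $w\in\mathcal B$. Choosing first $\theta$ and then $\varepsilon'$, we obtain

$$D(\mathcal R(m))\le\rho D(m)+(1-\rho)\varepsilon n\qquad\text{for all }m\in\mathcal B .$$

By convexity of $D$, whenever $m_t\in\mathcal B$,

$$D(m_{t+1})-\varepsilon n\le\big(1-\gamma_t(1-\rho)\big)\big(D(m_t)-\varepsilon n\big).$$

All the assertions of the theorem follow. □

### B.5 Proofs of Theorems 3 and 4

We work on the events of Proposition 1 and Theorem 1, with $\|J\|\le3$ and with $\varepsilon$ small. We use them both for the given $\alpha$ and for $\alpha=0$. We begin with two observations.

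First, letting $m\to u$ in (2) and in Theorem 1(i) shows that

$$\mathcal J_\alpha\le\mathcal L^\star_\alpha,\qquad\mathcal J_0\le\log Z,\qquad\max_{\mathcal D_\alpha}F_\alpha\le\mathcal L^\star_\alpha+\varepsilon n,\qquad\max_{\mathcal D_0}F_0\le\log Z+\varepsilon n. \tag{15}$$

Suppose that $\mathcal L_\alpha(m)\ge\mathcal L_\alpha^\star-\varepsilon n$, and let $\nu$ be a good state of $\varphi_m$, with mean $u$. By (9), (11), (15) and Pinsker's inequality,

$$\mathcal J_\alpha(\nu)\ge\mathcal L^\star_\alpha-2\varepsilon n,\qquad F_\alpha(u)\ge\mathcal L^\star_\alpha-C\varepsilon n,\qquad|u-m|^2\le C\varepsilon n. \tag{16}$$

Second, write $F_\alpha=P+S$. The Hessian of the polynomial $P$ has norm at most $C$ on the cube, and $\Phi_\alpha=\tanh\nabla P$. The vector $\Phi_\alpha(u)$ maximizes the $1$-strongly concave function $w\mapsto\langle\nabla P(u),w\rangle+S(w)$. Together with the concavity of $S$, this shows that a step of size $t$ toward $\Phi_\alpha(u)$ gains at least $(t/2-Ct^2)|\Phi_\alpha(u)-u|^2$. So, for all $t$ below a constant,

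$$F_\alpha\big(u+t(\Phi_\alpha(u)-u)\big)\ge F_\alpha(u)+\frac t4|\Phi_\alpha(u)-u|^2. \tag{17}$$

This step changes $V$ by at most $4t$.

*Proof of Theorem 3 when $\lambda_\alpha<\lambda\le1$.* Let $w$ be a top eigenvector of $J$ with $|w|^2=n$. With high probability, $\sum_iw_i^4\le4n$. Let $v$ be the projection of $tw$ onto $[-1/2,1/2]^n$, so that $|v-tw|^2\le16t^4n$. Then

$$v^\top Yv\ge v^\top Jv\ge n(2t^2-Ct^3-o(1)),\qquad I(v)\le n(t^2/2+Ct^4),\qquad V(v)^2\ge1-2t^2 .$$

Consequently,

$$\frac{F_\alpha(v)-F_\alpha(0)}n\ge\frac{t^2}2\big(\alpha\lambda^2-(1-\lambda)^2\big)-Ct^3-o(1).$$

The coefficient of $t^2$ is positive because $\lambda_\alpha<\lambda\le1$. Since $\mathcal D_\alpha$ is the whole cube, a small fixed $t$ and (15) give $\mathcal L_\alpha^\star\ge F_\alpha(0)+c_1n-\varepsilon n$, with $c_1>0$ independent of $\varepsilon$.

On the other hand, $F_\alpha(u)\le F_\alpha(0)+C|u|^2$ for every $u$. For $\varepsilon$ small, (16) therefore bounds $Q(u)$, and then $Q(m)$, from below by a positive constant. As $Q_\star=0$, this is the claim. □

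*Proof of Theorem 3 when $\lambda>1$.* Put $V_\star=1-Q_\star$. This is the minimum mean squared error for a uniform sign observed in Gaussian noise at signal-to-noise ratio $\lambda^2Q_\star>0$. It is strictly below the error $1/(1+\lambda^2Q_\star)$ of the best linear estimator. Rearranging gives $\lambda^2V_\star<1$. Fix $t>0$ such that (17) holds and $\lambda^2(V_\star+5t)\le1$.

*Step 1: a lower bound on $\mathcal L^\star_\alpha$.* Apply Lemma 2 to the posterior. The matrix $\hat X$ is the average of $uu^\top+C_\nu$ over the cells, and $\|C_\nu\|_F\le n$ for every cell. By (3) and the triangle inequality, some good state has a mean $v$ with $Q(v)\ge Q_\star-C\varepsilon$. By (9) and (11) with $\alpha=0$, it also satisfies $F_0(v)\ge\log Z-C\varepsilon n$.

Any step of size $t$ from $v$ as in (17) stays in $\mathcal D_0\subseteq\mathcal D_\alpha$. Hence (15) and (17) with $\alpha=0$ give

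$$|v-\Phi_0(v)|^2\le C\varepsilon n .$$

We claim that $v$ is far from solving the equation for $\alpha$. Write $\Phi_0(v)=\tanh z$, where $|z|^2\le Cn$. Then

$$\Phi_\alpha(v)=\tanh\big(z+\alpha\lambda^2V(v)\,v\big).$$

At least half of the $z_i$ are bounded by a constant, so $V(\tanh z)\ge c$. For $\varepsilon$ small, it follows that $V(v)\ge c/2$. Also $Q(v)\ge Q_\star/2$, so at least $nQ_\star/4$ coordinates have $v_i^2\ge Q_\star/4$. By Markov's inequality, at least half of these have $|z_i|$ bounded by a constant. On each such coordinate, $\Phi_\alpha(v)$ and $\Phi_0(v)$ differ by at least a positive constant. Thus $|\Phi_\alpha(v)-v|^2\ge cn$.

Now apply (17) with the given $\alpha$, and then (15). Since $F_\alpha=F_0-\alpha\lambda^2nV^2/4$, we obtain a constant $c_1>0$, independent of $\varepsilon$, such that

$$\mathcal L_\alpha^\star\ge\log Z-\frac{\alpha\lambda^2n}4V_\star^2+c_1n-C\varepsilon n. \tag{18}$$

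*Step 2: an upper bound for states with large variance.* Let $s\in(0,V_\star]$ and $k_0=\lambda^2s^2/4$. We claim that every $\delta$-pure law $\nu$ whose mean $u$ has $V(u)\ge s$ satisfies

$$\mathcal J_\alpha(\nu)\le\log Z-\alpha k_0n+C\varepsilon n. \tag{19}$$

Write $K(\nu)=nk$. If $k\ge k_0$, then $\mathcal J_\alpha(\nu)=\mathcal J_0(\nu)-\kappa nk\le\log Z-\alpha k_0n$.

Suppose now that $k<k_0$. Since $\lambda^2s\le1$, we have $k_0\le V(u)/4$. We may therefore apply (10) with $\alpha=0$ and $k_0$, which gives

$$\log Z\ge F_1(u)+n\big(\lambda V(u)\sqrt{k_0}-k_0\big)-C\varepsilon n .$$

Subtract (9), and use $\lambda V(u)\ge\lambda s=2\sqrt{k_0}$. We find

$$\frac{\log Z-\mathcal J_\alpha(\nu)}n\ge k_0-2\sqrt{kk_0}+\frac k{1-\alpha}-C\varepsilon\ge\alpha k_0-C\varepsilon .$$

This proves (19).

*Step 3: conclusion.* Choose $c_2\in(0,V_\star)$ such that $s=V_\star-c_2$ satisfies $\alpha\lambda^2(V_\star^2-s^2)/4\le c_1/2$. For $\varepsilon$ small, (18) and (19) show that the state in (16) cannot have $V(u)\ge s$. Thus $Q(u)>Q_\star+c_2$, and $Q(m)\ge Q_\star+c_2-C\sqrt\varepsilon$. Fix $\varepsilon$ small enough and take $c=\min\{\varepsilon,c_2/2\}$. □

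*Proof of Theorem 4.* Let $m$ and $u$ be as in (16). If $\lambda\le1$, then $\mathcal D_\alpha$ is the whole cube. If $\lambda>1$, Step 3 above gives $V(u)\le V_\star$, so $b^2V(u)\le(1-\alpha)^2<1$. In both cases, $\mathcal D_\alpha$ contains $u$, and also the point in (17) for a small constant $t$.

By (15) and (16), $|\mathcal L_\alpha^\star-\max_{\mathcal D_\alpha}F_\alpha|\le C\varepsilon n$, and $u$ maximizes $F_\alpha$ over $\mathcal D_\alpha$ up to $C\varepsilon n$. Then (17) gives $|u-\Phi_\alpha(u)|^2\le C\varepsilon n$. The map $\Phi_\alpha$ is $C$-Lipschitz and $|u-m|^2\le C\varepsilon n$, so the same bound holds for $m$. Replacing $\varepsilon$ by $\varepsilon/C$ and taking $\zeta=\varepsilon/C$ completes the proof. □
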